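\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\A}{\mathbf{\hat{A}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\OL}{\mathrm{OPT}_{L}}
\newcommand{\OB}{\mathrm{OPT}_{B}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\val}{val}

\title{A Logarithmic Reserve Threshold for Binary Input Dependence\\ in Interdependent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the minimum-cost network flow problem in which each of $p$ child arcs may carry flow only if its parent arc is saturated. Its linear relaxation is accurate in experiments but arbitrarily bad in the worst case. We bound its error on every network in terms of the \emph{reserve} of a fractional flow. This is the largest $\Lambda$ such that the two-way spare capacity of the ordinary arcs can carry $\Lambda$ times the capacity of any one parent or child between that arc's endpoints. A flow whose reserve exceeds a large constant times $\log 2p$ is a convex combination of solutions of the binary model, and can be rounded at no extra cost in expected polynomial time. This threshold is optimal up to the constant: for every $\gamma<1/2$, feasibility is NP-hard to decide even when a flow of reserve $\gamma\log_2p$ is given. Above the threshold, when a nonnegative benefit is maximized, the relative error of the relaxation is $O(\Lambda^{-1}\log 2p)$, and this order is attained. If spare capacity is measured by effective conductance instead of by cuts, a nonconstructive argument replaces the logarithm by the constant $20$. The upper bounds rest on expressing the volume of the set of correctable imbalances as a count of spanning trees.
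\end{abstract}

\section{Introduction}
\label{sec:intro}

Civil infrastructure systems draw on one another. A pumping station stops without electricity, and a power plant stops without cooling water. Planning for such systems calls for models that record both the movement of material and these dependencies \cite{ouyang2014}. Lee et al.~2007 \cite{lee2007} obtained such a model by adding logical conditions to the \textit{minimum-cost network flow} (MCNF) problem. In its arc-to-arc form, each of $p$ \textit{child} arcs may be used only if its \textit{parent} arc is saturated. We call this mixed integer program the \textit{binary input dependence model} (BIDM). Conditions of this kind also appear in restoration models such as that of Cavdaroglu et al.~2013 \cite{cavdaroglu2013}.

Kaul and Rumpf~2022 \cite{kaul2022} studied the \textit{linear input dependence model} (LIDM), which includes the \textit{linear program} (LP) relaxation of the BIDM. They proposed it both as a substitute for the BIDM and as a starting point for randomized rounding. In each of their groups of random test networks the mean error of the relaxation was below $1.7\%$. They also constructed small networks on which the error is unbounded, and cautioned that their experiments covered few topologies. This leaves open which property of a network makes the linear model reliable, and how its solutions should be rounded.

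Rounding an interdependence disturbs flow conservation at up to four nodes, and the rest of the network must correct the total disturbance. This is a problem in discrepancy theory. Arguments of Shapley--Folkman type \cite{aubin1976} bound the spare capacity required by a linear function of the number of nodes or interdependencies. The correctable disturbances form a zonotope, and for general zonotopes Reis~2026 \cite{reis2026} proved the optimal bound, which is the square root of the dimension. When the network is a path the problem resembles the discrepancy of a few permutations, for which Bohus~1990 \cite{bohus1990} proved a logarithmic upper bound and Newman et al.~2012 \cite{newman2012} a matching lower bound. On a general network one can approximate all cuts by a tree, following R\"acke~2002 \cite{racke2002}, and then apply a discrepancy bound to the tree. That route pays for both steps and leads to a higher power of the logarithm.

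\paragraph{Motivation and contributions}

Our aim is to find the right order of spare capacity for arbitrary networks and arbitrary arc capacities. We measure it by the \textit{reserve} $\Lambda$ of a fractional flow, defined in Section~\ref{sec:formulation}. The reserve tests each interdependent arc separately, so all of them may rely on the same spare capacity. Our results are as follows.

\begin{enumerate}
\item Above a threshold of order $\log 2p$, a fractional flow is a convex combination of BIDM solutions, and one of no greater cost can be found in expected polynomial time. Between a constant and the threshold, the number of interdependencies left violated falls exponentially in $\Lambda$ (Theorem~\ref{thm:round}).
\item If any feasible flow has reserve $\Lambda$ above the threshold, the integrality gap is $O(\Lambda^{-1}\log 2p)$ times the amount by which that flow's cost exceeds the LP optimum (Corollary~\ref{cor:gap}).
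\item The threshold, the exponential rate and the gap are all optimal up to constant factors (Theorem~\ref{thm:lower}). At reserve $\gamma\log_2p$ with $\gamma<1/2$, feasibility is NP-hard. Under the Exponential Time Hypothesis, no polynomial-time estimate of the optimum improves on the gap bound by more than a factor $O(\log\log p)$ (Theorem~\ref{thm:hard}).
\item If the reserve is measured by effective conductance, the threshold is at most $20$, whatever the size of the network. This result bounds the optimal value but gives no efficient rounding (Theorem~\ref{thm:conductance}).
\end{enumerate}

In terms of the reserve, then, the linear model is close to the best polynomial-time substitute for the binary one. It must however be rounded in a coordinated way. The independent schemes of \cite{kaul2022} can need exponentially many attempts in $p/\Lambda^2$ (Proposition~\ref{prop:rr}).

The main new ingredient is Theorem~\ref{thm:volume}, a volume estimate for sections of the zonotope of a graph. Passing from volume to a partial rounding is the method of Gluskin~1989 \cite{gluskin1989}, developed for general norms by Dadush et al.~2018 \cite{dadush2018}. We implement it with random linear objectives, following Eldan and Singh~2018 \cite{eldan2018}. The conductance bound uses the balancing principle behind the proof of the Koml\'os conjecture by Guo et al.~2026 \cite{guo2026}, in the form given by Karingula and Lovett~2026 \cite{karingula2026}.

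\paragraph{Structure of this paper}

Section~\ref{sec:formulation} defines the models and the reserve. Section~\ref{sec:structure} proves the volume estimate, which Section~\ref{sec:rounding} turns into a rounding algorithm. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} discusses what remains open. The appendices treat dependencies among more than two arcs and the failure of independent rounding.

\section{Model Formulation and Motivation}
\label{sec:formulation}

We use the arc-to-arc formulation of \cite{kaul2022}. Let $G=(V,E)$ be a directed network with $m$ nodes and no loops. Parallel arcs are allowed and $G$ need not be connected. The supplies $\bv b$, finite capacities $\bv u$ and costs $\bv c$ are rational. The node-arc incidence matrix $\A$ has column $\bv a_{ij}=\bv 1_i-\bv 1_j$ for an arc from $i$ to $j$, and a prime denotes a transpose. There are $p\ge1$ interdependencies, the $t$th having parent $e_t$ and child $f_t$. These $2p$ arcs are distinct, have positive capacities, and are called \textit{interdependent}. All other arcs are \textit{independent}. By the LIDM we mean
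\begin{alignat}{2}
\min\quad&\bv c'\bv x\\
\mathrm{s.t.}\quad&\A\bv x=\bv b,\qquad \bv0\le\bv x\le\bv u \label{eqn:flow}\\
&x_{f_t}/u_{f_t}\le x_{e_t}/u_{e_t}&\qquad&\forall t=1,\dots,p \label{eqn:link}
\end{alignat}
Let $\cP$ be its feasible set and $\OL$ its optimal value. A flow \textit{resolves} interdependence $t$ if $x_{e_t}=u_{e_t}$ or $x_{f_t}=0$. The BIDM minimizes $\bv c'\bv x$ over the set $\cB$ of solutions of (\ref{eqn:flow}) that resolve every interdependence, and its optimal value is $\OB$. Clearly $\cB\subseteq\cP$.

For $\bv x\in\cP$, the \textit{slack} of an independent arc $e$ is
\[
s_e:=\min\{x_e,\,u_e-x_e\},
\]
the amount by which its flow can move in either direction. The \textit{reserve network} $H(\bv x)$ is the undirected graph on $V$ with an edge of weight $s_e$ for each independent arc $e$. For an interdependent arc $e$, let $\lambda_{\bv x}(e)$ be the minimum weight of a cut of $H(\bv x)$ separating its endpoints. Let $R_{\bv x}(e)$ be the effective resistance between its endpoints when the weights are conductances. The \textit{reserve} and the \textit{conductance reserve} of $\bv x$ are
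\[
\Lambda(\bv x):=\min_e\frac{\lambda_{\bv x}(e)}{u_e},\qquad
\Gamma(\bv x):=\min_e\frac{1}{u_eR_{\bv x}(e)},
\]
where $e$ ranges over the interdependent arcs. Effective conductance is at most the weight of any separating cut, so $\Gamma(\bv x)\le\Lambda(\bv x)$. Flows that are to be rounded are assumed rational.

An optimal LP solution may have no reserve at all, but it can borrow some from any other feasible flow.

\begin{observation}
\label{obs:mix}
Let $\bv x^*,\bv x^0\in\cP$, $0\le\epsilon\le1$ and $\bv x=(1-\epsilon)\bv x^*+\epsilon\bv x^0$. Then $\Lambda(\bv x)\ge\epsilon\Lambda(\bv x^0)$ and $\Gamma(\bv x)\ge\epsilon\Gamma(\bv x^0)$. Moreover, for rational $\lambda$, minimizing $\bv c'\bv x$ over the flows in $\cP$ with $\Lambda(\bv x)\ge\lambda$ is an LP of polynomial size.
\end{observation}

The first claim holds because slacks are concave and nonnegative, while cut weights and effective conductances are monotone and homogeneous in the slacks. For the second, introduce for each interdependent arc $f$ an auxiliary signed flow of value $\lambda u_f$ between its endpoints. It uses only independent arcs $e$, and its absolute value on $e$ is at most both $x_e$ and $u_e-x_e$.

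The next observation shows that no topology can accommodate arbitrary interdependencies without some reserve.

\begin{observation}
Take any network without interdependencies and any feasible flow. Add a parent and a child, both from $i$ to $j$, with capacity $\Delta$ and flow $\Delta/2$, and adjust $b_i$ and $b_j$ accordingly. If the resulting flow $\bv x$ lies in $\conv\cB$, then $\Lambda(\bv x)\ge1/2$.
\end{observation}

\begin{proof}
Let $\bv X\in\cB$ be random with mean $\bv x$. Constraint (\ref{eqn:link}) is tight at $\bv x$ and hence at $\bv X$, so the two new arcs are both empty or both full. The net flow of the independent arcs across any $i$--$j$ cut therefore changes by exactly $\Delta$. The positive and negative parts of $X_e-x_e$ have equal means, so $\mathbb E|X_e-x_e|\le2s_e$. Summing over the cut shows that its weight is at least $\Delta/2$.
\end{proof}

\section{Structure of the Reserve Network}
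\label{sec:structure}

In this section we show that if a graph can correct each of $q$ point-to-point imbalances separately, then it can correct a random combination of all of them with probability at least $60^{-q}$.

\subsection{Terminology}

Let $H$ be an undirected graph with positive rational weights $s_e$; edges of weight zero are discarded. Write $\lambda_H(i,j)$ for the minimum weight of an $i$--$j$ cut. Orient the edges arbitrarily and define
\[
Z(H):=\Big\{\sum_e w_e\bv a_e : |w_e|\le s_e\Big\},\qquad
W(H):=\conv\{\lambda_H(i,j)\,\bv a_{ij} : i\ne j\}.
\]
The zonotope $Z(H)$ consists of the imbalances that $H$ can correct. Both sets are symmetric about the origin, and $W(H)\subseteq Z(H)$ by the max-flow min-cut theorem. For connected $H$ let $\tau(H):=\sum_T\prod_{e\in T}s_e$, summed over the spanning trees $T$. We use the following classical facts.

\begin{itemize}
\item[(F1)] If $H$ is connected with $h$ nodes, then after one coordinate is deleted, $\vol Z(H)=2^{h-1}\tau(H)$. This is the volume formula for zonotopes \cite{shephard1974} applied to an incidence matrix.
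\item[(F2)] The volume of the section of a symmetric convex body by a translate of a fixed subspace is an even, log-concave function of the translation. In particular it is largest at the origin. This follows from the Brunn--Minkowski inequality \cite{schneider2014}.
\item[(F3)] If $\Phi\ge0$ is even and log-concave with $0<\int\Phi<\infty$, then $\boldsymbol\xi\mapsto\big(\int_{\mathbb R}\Phi(\zeta\boldsymbol\xi)\,d\zeta\big)^{-1}$ is a norm. This is the functional form of Busemann's theorem, due to Ball~1988 \cite{ball1988}.
\item[(F4)] For any node set $T$ there is a weighted graph $H_T$ on $T$ with $Z(H_T)\subseteq Z(H)$ and $\lambda_{H_T}(i,j)=\lambda_H(i,j)$ for all $i,j\in T$.
\item[(F5)] A connected graph $H$ has a \textit{Gomory--Hu tree} \cite{gomory1961}. This is a weighted tree on the same nodes in which the lightest edge on the $i$--$j$ path has weight $\lambda_H(i,j)$. Deleting any tree edge defines a cut of $H$ whose weight is that of the edge.
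\end{itemize}

To obtain (F4), scale the weights to even integers and view $H$ as an Eulerian multigraph. By the splitting-off theorem of Mader~1978 \cite{mader1978}, any non-isolated node $v\notin T$ has incident edges $iv$ and $vj$ that can be replaced by $ij$ without changing any connectivity among the other nodes. Repeat, deleting loops, until all nodes outside $T$ are isolated. Since $\bv a_{ij}=\bv a_{iv}+\bv a_{vj}$, no replacement enlarges the zonotope.

\subsection{Counting Spanning Trees}

Throughout this subsection $H$ is connected with $h\ge2$ nodes. Let $\mu_1\le\dots\le\mu_{h-1}$ be the weights of a Gomory--Hu tree and let $\Pi$ be their product. For uniform connectivity, a slightly stronger form of the first lemma was proved by Ok and Thomassen~2017 \cite{ok2017}. We need to allow very different connectivities in different parts of the graph.

\begin{lemma}
\label{lemma:trees}
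$\tau(H)\ge2^{-(h-1)}\,\Pi$.
\end{lemma}

\begin{proof}
We begin with the argument of Saran and Vazirani~1995 \cite{saran1995}. Partition the nodes into $k+1$ parts. Contract the parts in the Gomory--Hu tree, choose a spanning tree of the result, and root it. Each of the $k$ non-root parts is left by its own Gomory--Hu edge $ij$, so its boundary in $H$ has weight at least $\lambda_H(i,j)$. An edge of $H$ lies in at most two boundaries. The edges between different parts therefore have total weight at least $\frac12(\mu_1+\dots+\mu_k)$.

Let $E_H$ be the edge set and $r$ the rank function of the graphic matroid. For $X\subseteq E_H$ let $\rho(X)$ be half the sum of the $r(X)$ largest numbers $\mu_j$. As a nondecreasing concave function of a matroid rank, $\rho$ is monotone and submodular. The components formed by $X$ are a partition into $h-r(X)$ parts, so the previous paragraph gives
\[
\sum_{e\notin X}s_e\ \ge\ \tfrac12\big(\mu_1+\dots+\mu_{h-1-r(X)}\big)=\rho(E_H)-\rho(X).
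\]
By a theorem of Edmonds~1970 \cite{edmonds1970}, the largest coordinate sum of a vector $\bv y\le\bv s$ in the polymatroid of $\rho$ is $\min_X\big(\rho(X)+\sum_{e\notin X}s_e\big)$. Here this equals $\rho(E_H)$. Thus $\bv s$ dominates a point of the base polytope of $\rho$.

Every vertex of the base polytope is produced by the greedy algorithm \cite{edmonds1970}. It is therefore supported on a spanning tree, on which it takes the values $\mu_1/2,\dots,\mu_{h-1}/2$ in some order. So $\tau$, as a function of the weights, equals $2^{-(h-1)}\Pi$ at every vertex. By the matrix-tree theorem $\tau$ is the determinant of a reduced Laplacian, which is linear in the weights. Hence $\log\tau$ is concave and nondecreasing, and the claim follows.
\end{proof}

\begin{lemma}
\label{lemma:ratio}
Let $H+F$ arise from $H$ by adding a set $F$ of $q$ edges, each added edge $ij$ having weight $\lambda_H(i,j)$. Then $\tau(H+F)\le(2\ee)^{h-1}2^q\,\tau(H)$.
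\end{lemma}

\begin{proof}
For an edge $e=ij$ of $H+F$ write $s_e$ for its weight and $\lambda_e=\lambda_H(i,j)$. Assign each edge of $H$ to a lightest edge on the Gomory--Hu path between its endpoints. The edges assigned to a tree edge of weight $\mu$ all have $\lambda_e=\mu$, and all lie in one cut of weight $\mu$. Hence $\sum_{e\in E_H}s_e/\lambda_e\le h-1$.

By (F5) and the cycle criterion for maximum spanning trees, the Gomory--Hu tree is a maximum spanning tree of the complete graph with weights $\log\lambda_H(i,j)$. Every spanning tree $T$ of $H+F$ thus has $\prod_{e\in T}\lambda_e\le\Pi$. It follows that
\[
\tau(H+F)\le\Pi\sum_T\prod_{e\in T}\frac{s_e}{\lambda_e}
\le\Pi\prod_{e\in E_H\cup F}\Big(1+\frac{s_e}{\lambda_e}\Big)\le\Pi\,\ee^{h-1}2^q .
\]
Now apply Lemma~\ref{lemma:trees}.
\end{proof}

\subsection{The Volume Estimate}

\begin{theorem}
\label{thm:volume}
Let $H$ be any graph with positive rational weights and let $\bv v_1,\dots,\bv v_q\in W(H)$. Then the set
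\[
Q:=\Big\{\bv z\in[-1,1]^q:\ \sum_tz_t\bv v_t\in Z(H)\Big\}
\]
has volume at least $30^{-q}$.
\end{theorem}

\begin{proof}
We first reduce to imbalances between two nodes. Fix $\bv v_2,\dots,\bv v_q$. For $\zeta\in\mathbb R$ and $\bv w$ in the span of $Z(H)$, let $\Phi(\zeta,\bv w)$ be zero if $|\zeta|>1$, and otherwise let it be the volume of
\[
\Big\{(z_2,\dots,z_q)\in[-1,1]^{q-1}:\ \bv w+\sum_{t\ge2}z_t\bv v_t\in Z(H)\Big\}.
\]
By (F2), $\Phi$ satisfies the hypotheses of (F3). Since $\vol Q=\int\Phi(\zeta,\zeta\bv v_1)\,d\zeta$, the quantity $1/\vol Q$ is a norm of $(1,\bv v_1)$, and so is convex in $\bv v_1$. The same holds for each other vector. We may therefore assume that $\bv v_t=\lambda_H(i_t,j_t)\bv a_{i_tj_t}$ for every $t$. A zero vector contributes a factor $2$ to the volume and may be dropped.

Next apply (F4) with $T=\{i_1,j_1,\dots,i_q,j_q\}$ and replace $H$ by $H_T$. This keeps the form of the vectors and can only shrink $Q$. Each pair $i_t,j_t$ lies in a single component, and $Q$ is a product over the components. So we may assume that $H$ is connected and has $h\le2q$ nodes.

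Let $F$ consist of the edges $i_tj_t$ with weights $\lambda_H(i_t,j_t)$, and define
\[
\varphi(\bv w):=\vol\Big\{\bv z\in[-1,1]^q:\ \bv w+\sum_tz_t\bv v_t\in Z(H)\Big\}.
\]
By Fubini's theorem $\int\varphi=2^q\vol Z(H)$. The function $\varphi$ vanishes outside $Z(H+F)$, and by (F2) its maximum is $\varphi(\bv0)=\vol Q$. Using (F1) and Lemma~\ref{lemma:ratio},
\[
\vol Q\ \ge\ 2^q\,\frac{\vol Z(H)}{\vol Z(H+F)}\ =\ 2^q\,\frac{\tau(H)}{\tau(H+F)}\ \ge\ (2\ee)^{-2q}\ \ge\ 30^{-q}.\qedhere
\]
\end{proof}

\section{Approximate Mixed Integer Solutions}
\label{sec:rounding}

In this section we prove the upper bounds. The algorithm repeatedly finds a circulation that resolves a constant fraction of the remaining interdependencies, whether it is added to the current flow or subtracted from it. We fix the constants
\[
M:=2^{16},\qquad C:=8M,
\]
which we have not tried to optimize.

\subsection{Partial Rounding with Random Costs}

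Call $\bv z\in[-1,1]^q$ \textit{balanced} if $|\sum_tz_t|\le q/4$ and fewer than $q/4$ of its coordinates lie in $(-1,1)$.

\begin{observation}
\label{obs:balanced}
A balanced vector has more than $q/8$ coordinates equal to $1$ and more than $q/8$ equal to $-1$.
\end{observation}

Indeed, if $r<q/4$ coordinates lie in $(-1,1)$, the two counts sum to $q-r$ and differ by at most $q/4+r$.

The next proof adapts that of Eldan and Singh \cite{eldan2018}. It uses the Blaschke--Santal\'o inequality \cite{schneider2014}: for a symmetric convex body $Q\subseteq\mathbb R^r$ with polar $Q^\circ$, the product $\vol Q\cdot\vol Q^\circ$ is at most the squared volume of the unit ball, and hence at most $(2\pi\ee/r)^r$.

\begin{lemma}
\label{lemma:partial}
Let $\bv v_1,\dots,\bv v_q\in W(H)$ with $q\ge4M$. Divide $[-1,1]$ into $M$ equal intervals, and choose each $g_t$ independently and uniformly from their midpoints. With probability at least $1/2$, every optimal solution of
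\begin{equation}
\label{eqn:randomlp}
\max\Big\{\bv g'\bv z:\ \bv z\in[-1,1]^q,\ \ \sum_tz_t\bv v_t\in M\,Z(H),\ \ \Big|\sum_tz_t\Big|\le q/4\Big\}
\end{equation}
is balanced.
\end{lemma}

\begin{proof}
Let $r=\lceil q/4\rceil$. For each set $J$ of $r$ indices put
\[
Q_J:=\Big\{\bv y\in[-1,1]^J:\ \sum_{t\in J}y_t\bv v_t\in2Z(H),\ \ \Big|\sum_{t\in J}y_t\Big|\le2\Big\}.
\]
Form $H^+$ by adding to $H$ an edge of weight $1$ between two new nodes, with incidence vector $\bv a$. The vectors $(\bv v_t+\bv a)/2$ lie in $W(H^+)$, and Theorem~\ref{thm:volume} applied to them gives $\vol Q_J\ge30^{-r}$. Therefore $\vol Q_J^\circ\le(60\pi\ee/r)^r$.

Suppose an optimal solution $\bv z$ is not balanced. Then $|z_t|<1$ on some set $J$ of size $r$. Take $\bv y\in Q_J$ and extend it by zeros. Since $M\le q/4$, the vector $(M/2)\bv y$ satisfies all constraints of (\ref{eqn:randomlp}) except possibly the bounds on the coordinates in $J$. Those bounds are not tight at $\bv z$, so a small step from $\bv z$ toward $(M/2)\bv y$ is feasible. Optimality gives $(M/2)\bv g'\bv y\le\bv g'\bv z\le q$, and so $\bv g'\bv y\le8r/M$.

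We may generate $\bv g$ by drawing $\bar{\bv g}$ uniformly from $[-1,1]^q$ and moving each coordinate by at most $1/M$ to a midpoint. Then $\bar{\bv g}'\bv y\le9r/M$ for all $\bv y\in Q_J$. In other words, the restriction of $\bar{\bv g}$ to $J$ lies in $(9r/M)Q_J^\circ$. For a fixed $J$ this has probability at most
\[
2^{-r}\Big(\frac{9r}{M}\Big)^r\Big(\frac{60\pi\ee}{r}\Big)^r=\Big(\frac{270\pi\ee}{M}\Big)^r .
\]
There are $\binom qr\le(4\ee)^r$ choices of $J$, and $1080\pi\ee^2<M/2$. A union bound completes the proof.
\end{proof}

\subsection{The Rounding Algorithm}
\label{subsec:algorithm}

The input is a flow in $\cP$ with reserve $\Lambda\ge C$. Throughout the algorithm, $\Lambda$, $\bv s$ and $H$ refer to this \emph{input} flow, while $\bv x$ denotes the current flow. The \textit{congestion} of a vector $\bv w\in\mathbb R^E$ is the least $\kappa$ with $|w_e|\le\kappa s_e$ on every independent arc.

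For each interdependence let $\bv d_t:=u_{e_t}\bv1_{e_t}+u_{f_t}\bv1_{f_t}$. By the definition of $\Lambda$, two maximum flow computations give a vector $\bv w_t$ supported on independent arcs, of congestion at most $2/\Lambda$, such that $\bv d_t+\bv w_t$ is a circulation. For an unresolved $t$ define
\[
\eta_t^+:=1-x_{e_t}/u_{e_t},\qquad\eta_t^-:=x_{f_t}/u_{f_t}.
\]
Both are positive, and their sum is at most $1$ by (\ref{eqn:link}). Adding $\theta\bv d_t$ with $-\eta_t^-\le\theta\le\eta_t^+$ preserves (\ref{eqn:link}) and the bounds on $e_t$ and $f_t$. Either extreme value of $\theta$ resolves $t$. Let $\eta_t$ be whichever of $\eta_t^+$ and $-\eta_t^-$ is nearer to zero. Then $|\eta_t|\le1/2$, and so
\[
\bv v_t:=\Lambda\,\eta_t\,\A\bv d_t\in W(H).
\]

Let $k:=\lfloor\Lambda/M\rfloor-8\ge0$. Let $D\ge16p$ be a common denominator, of polynomial length, of the input ratios $x_e/u_e$ on the interdependent arcs. Each iteration considers only the $q$ interdependencies that are still unresolved, and falls into one of three cases.

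\paragraph{Case 1} If $q>4m$, let $\bv z$ be a vertex of $\{\bv z\in[-1,1]^q:\sum_tz_t\bv v_t=\bv0,\ \sum_tz_t=0\}$. The equations have rank at most $m$, so at most $m$ coordinates lie in $(-1,1)$ and $\bv z$ is balanced. Set $\bv w=\bv0$ and perform the update below.

\paragraph{Case 2} If $4M\le q\le4m$, stop if this case has already been carried out $k$ times. Otherwise solve (\ref{eqn:randomlp}) with fresh random costs until the solution $\bv z$ is balanced. The LP also gives a vector $\bv w$ supported on independent arcs, of congestion at most $M/\Lambda$, such that $\bv w+\sum_t\eta_tz_t\bv d_t$ is a circulation. Perform the update below.

\paragraph{Case 3} If $q\le4m$ and $q<4M$, treat each unresolved $t$ in turn. Add $\eta_t^+(\bv d_t+\bv w_t)$ with probability $\eta_t^-/(\eta_t^++\eta_t^-)$, and otherwise subtract $\eta_t^-(\bv d_t+\bv w_t)$. Then stop.

\paragraph{Update} Let $\theta_t$ be $\eta_tz_t$ rounded toward zero to a multiple of $1/D$, and form the circulation
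\begin{equation}
\label{eqn:update}
\Delta\bv x:=\bv w+\sum_t\eta_tz_t\bv d_t+\sum_t(\theta_t-\eta_tz_t)(\bv d_t+\bv w_t).
\end{equation}
Replace $\bv x$ by $\bv x+\Delta\bv x$ or by $\bv x-\Delta\bv x$, each with probability $1/2$. The last sum in (\ref{eqn:update}) serves only to keep the numbers short.

\medskip
We can now state the main result. Put
\[
\nu:=\min\{p,m\},\qquad \lambda_0:=C\,\big(4+\lceil\log_2\nu\rceil\big).
\]

\begin{theorem}
\label{thm:round}
Given $\bv x\in\cP$ with $\Lambda(\bv x)\ge C$, the algorithm runs in expected polynomial time and returns $\bv X\in\cP$ with $\mathbb E\bv X=\bv x$. It always leaves at most
\[
9\nu\cdot2^{-\Lambda(\bv x)/C}
\]
interdependencies unresolved. In particular, if $\Lambda(\bv x)\ge\lambda_0$ then $\bv X\in\cB$ and $\bv x\in\conv\cB$. For any given $\bv c$, the guarantee $\mathbb E\bv X=\bv x$ may be replaced by $\bv c'\bv X\le\bv c'\bv x$.
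\end{theorem}

\begin{proof}
On the interdependent arcs $\Delta\bv x$ equals $\sum_t\theta_t\bv d_t$, with $|\theta_t|\le|\eta_t|$. Both outcomes of an update therefore preserve (\ref{eqn:link}) and the bounds on these arcs. Resolved interdependencies are never changed. Updates keep the ratios $x_e/u_e$ on interdependent arcs, and hence each $\eta_t$, multiples of $1/D$. So $\theta_t=\eta_tz_t$ whenever $z_t=\pm1$.

It follows that $\bv x+\Delta\bv x$ resolves every $t$ with $z_t=1$, and $\bv x-\Delta\bv x$ resolves every $t$ with $z_t=-1$. By Observation~\ref{obs:balanced} each update multiplies $q$ by at most $7/8$. There are thus $O(\log2p)$ updates, and their values of $q$ sum to at most $8p$.

Every change is a circulation, so for feasibility it remains to bound the total congestion. The vectors $\bv w$ contribute at most $kM/\Lambda$. The last sums in (\ref{eqn:update}) contribute at most $8p\cdot2/(D\Lambda)\le1/\Lambda$. Case~3 contributes at most $2(4M-1)/\Lambda$. The total is at most $(k+8)M/\Lambda\le1$. No independent arc moves by more than its original slack, and so $\bv X\in\cP$.

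If the algorithm stops in Case~3, nothing is unresolved. Otherwise it has carried out Case~2 exactly $k$ times, starting from $q\le\min\{p,4m\}\le4\nu$. Since $k\ge\Lambda/M-9$, the number left is at most
\[
4\nu\,(7/8)^k\le4\nu\,2^{-k/8}\le4\nu\,2^{9/8}\,2^{-\Lambda/C}\le9\nu\,2^{-\Lambda/C}.
\]
This is less than $1$ when $\Lambda\ge\lambda_0$.

Every change of the flow is a choice between two outcomes whose conditional mean is the current flow. Hence $\mathbb E\bv X=\bv x$. All bounds above hold for either outcome, so we may instead always take the cheaper one, which gives $\bv c'\bv X\le\bv c'\bv x$.

Finally, each update needs at most two LP solves in expectation, by Lemma~\ref{lemma:partial}. The data of these LPs consist of input quantities, the costs $\bv g$, and multiples of $1/D$ in $[-1,1]$. Their basic solutions have polynomial length, uniformly over the iterations. The output is the input plus $O(\log2p)$ vectors of polynomial length, so the expected running time is polynomial.
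\end{proof}

Each LP above is an MCNF problem with $O(p)$ side constraints. The method thus replaces repeated independent trials by a logarithmic number of problems of the same kind as the relaxation.

\subsection{Error of the Linear Model}

\begin{corollary}
\label{cor:gap}
Suppose some flow in $\cP$ has reserve at least $\lambda_0$. Then the BIDM is feasible, and in expected polynomial time one can find $\bv X\in\cB$ such that, for every $\bv x^0\in\cP$ with $\Lambda(\bv x^0)\ge\lambda_0$,
\begin{equation}
\label{eqn:gap}
\OL\le\OB\le\bv c'\bv X\le\OL+\frac{\lambda_0}{\Lambda(\bv x^0)}\,\big(\bv c'\bv x^0-\OL\big).
\end{equation}
\end{corollary}

\begin{proof}
Minimize $\bv c'\bv x$ over the flows of reserve at least $\lambda_0$, and round the minimizer by Theorem~\ref{thm:round}. Let $\bv x^*$ be an LP optimum and $\epsilon=\lambda_0/\Lambda(\bv x^0)$. By Observation~\ref{obs:mix}, the flow $(1-\epsilon)\bv x^*+\epsilon\bv x^0$ competes in this minimization, and its cost is the last expression in (\ref{eqn:gap}).
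\end{proof}

Suppose the objective is to maximize a nonnegative benefit, such as weighted demand served, so that $\bv c\le\bv0$. Then $\bv c'\bv x^0\le0$, and $\bv X$ achieves at least the fraction $1-\lambda_0/\Lambda(\bv x^0)$ of the LP benefit.

\subsection{Networks of Low Resistance}

The logarithm disappears when spare capacity is measured by conductance. Write $d_{\mathrm{TV}}$ for the total variation distance between the laws of two random vectors. We use the following result.

\begin{lemma}[Karingula and Lovett {\cite[Lemma 1.4]{karingula2026}}]
\label{lemma:kl}
Let $\bv U$ be a random vector with finite support. If $d_{\mathrm{TV}}(\bv U,\bv U+6\bv v_t)\le1/3$ for $t=1,\dots,q$, then there are signs $\sigma_t\in\{-1,1\}$ such that $\mathbb E\bv U+\sum_t\sigma_t\bv v_t$ lies in the convex hull of the support of $\bv U$.
\end{lemma}

For rational $\bv v_t$ the lemma also applies when $\bv U$ is uniform on a symmetric convex body. Round $\bv U$ to the nearest point of a grid containing all the $\bv v_t$. This keeps the mean zero and commutes with the translations, so it does not increase the distances. Then refine the grid and pass to a subsequence along which the signs are constant.

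\begin{lemma}
\label{lemma:shift}
Let $\bv U$ be uniform on $Z(H)$, and let $i$ and $j$ be nodes in one component of $H$, with effective resistance $R$ between them. Then $d_{\mathrm{TV}}(\bv U,\bv U+\alpha\bv a_{ij})\le|\alpha|R/2$.
\end{lemma}

\begin{proof}
Since $Z=Z(H)$ is a product over components, we may assume $H$ is connected. Put $\bv v=\alpha\bv a_{ij}$. The distance is $\vol((Z+\bv v)\setminus Z)/\vol Z$, which is at most $\vol(Z+[\bv0,\bv v])/\vol Z-1$. The body $Z+[\bv0,\bv v]$ is a translate of the zonotope of $H$ with an added edge $ij$ of weight $|\alpha|/2$. By Kirchhoff's formula this edge multiplies $\tau(H)$ by $1+|\alpha|R/2$. Now apply (F1).
\end{proof}

\begin{theorem}
\label{thm:conductance}
Every $\bv x\in\cP$ with $\Gamma(\bv x)\ge20$ lies in $\conv\cB$. Consequently, for every $\bv x^0\in\cP$ with $\Gamma(\bv x^0)\ge20$,
\[
\OB-\OL\le\frac{20}{\Gamma(\bv x^0)}\,\big(\bv c'\bv x^0-\OL\big).
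\]
\end{theorem}

\begin{proof}
Let $H=H(\bv x)$, and define $\bv d_t$, $\eta_t^\pm$ and congestion as in Section~\ref{subsec:algorithm}. For each unresolved $t$, rescale the segment $-\eta_t^-\le\theta\le\eta_t^+$ to $0\le y_t\le1$. Changing $y_t$ by one unit creates the imbalance $\bv v_t=(\eta_t^++\eta_t^-)\A\bv d_t$. By Lemma~\ref{lemma:shift} and the triangle inequality,
\[
d_{\mathrm{TV}}\big(\bv U,\bv U+6\cdot\tfrac{10}9\bv v_t\big)\le\tfrac{10}{3}\big(u_{e_t}R_{\bv x}(e_t)+u_{f_t}R_{\bv x}(f_t)\big)\le\tfrac13 .
\]
By Lemma~\ref{lemma:kl}, every subfamily of the $\bv v_t$ has a signed sum in $\frac9{10}Z(H)$. In particular each $\bv v_t$ lies in $Z(H)$.

We round one binary digit at a time, as in Lov\'asz et al.~1986 \cite{lovasz1986}. Choose $l$ with $p2^{-l}\le1/10$. First move each $y_t$ at random to an adjacent multiple of $2^{-l}$, preserving its mean, and correct the imbalance by the corresponding multiple of a fixed routing of $\bv v_t$. This uses congestion at most $1/10$.

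Then, for $j=l,\dots,1$, take the indices at which $y_t$ is an odd multiple of $2^{-j}$, and choose signs $\sigma_t$ for this subfamily as above. Moving these $y_t$ by $2^{-j}\sigma_t$ extends to a circulation of congestion at most $\frac9{10}2^{-j}$. Add or subtract this circulation with equal probability. Afterward every $y_t$ is a multiple of $2^{-(j-1)}$ in $[0,1]$.

At the end every $y_t$ is $0$ or $1$, the total congestion is at most $1$, and the mean flow is $\bv x$. This proves the first claim. The second follows from Observation~\ref{obs:mix} with $\epsilon=20/\Gamma(\bv x^0)$.
\end{proof}

For example, suppose $H(\bv x^0)$ is $d$-regular with all weights $s$, and its unweighted Laplacian has second smallest eigenvalue at least $\delta d$. All effective resistances are then at most $2/(\delta ds)$. If the interdependent arcs have capacity at most $u$, we get $\Gamma(\bv x^0)\ge\delta ds/(2u)$. The resulting error bound does not depend on the number of interdependencies or on where they are placed.

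\section{Lower Bounds}
\label{sec:lower}

In this section we show that the logarithm in Theorem~\ref{thm:round} is needed, even when the independent arcs form a single cycle. The basic example is the Haar system, whose use in discrepancy lower bounds is well established \cite{kunisky2023,li2024}.

\subsection{Interval Networks}

An \textit{interval system} $S$ consists of cells $1,\dots,N$, integer offsets $o_j\le0$, and $p$ pairs $(J_t^+,J_t^-)$ of nonempty intervals of cells. For signs $\boldsymbol\sigma\in\{-1,1\}^p$ define the \textit{load} of cell $j$ and the \textit{value} of $S$ by
\[
\ell_{\boldsymbol\sigma}(j):=o_j+\sum_{t:\,j\in J_t^+}\sigma_t-\sum_{t:\,j\in J_t^-}\sigma_t,\qquad
\val(S):=\min_{\boldsymbol\sigma}\max_j\ell_{\boldsymbol\sigma}(j).
\]

Given a rational $\lambda>0$, we build a network $G(S,\lambda)$ and a flow $\bv x^0$ on the nodes $0,\dots,N$. The interval $\{i+1,\dots,j\}$ has left end $i$ and right end $j$. Put $\beta=p+\max_j|o_j|$.
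\begin{itemize}
\item Cell $j$ is an independent arc from $j-1$ to $j$, with capacity $\beta+\lambda$ and flow $x_j^0=\beta+(\lambda+o_j)/2$.
\item An independent \textit{return arc} runs from $N$ to $0$, with capacity $\lambda$ and flow $x^0_{\mathrm{ret}}=\lambda/2$.
\item Parent $e_t$ runs from the right end of $J_t^+$ to its left end. Child $f_t$ runs from the left end of $J_t^-$ to its right end. Both have capacity $1$ and flow $1/2$.
\end{itemize}
The return arc has cost $-1$, all other costs are zero, and $\bv b=\A\bv x^0$. A flow \textit{follows} $\boldsymbol\sigma$ if $x_{e_t}=1$ whenever $\sigma_t=1$, and $x_{f_t}=0$ whenever $\sigma_t=-1$.

\begin{lemma}
\label{lemma:interval}
In $G(S,\lambda)$ we have $\OL=-\lambda$, $\bv c'\bv x^0-\OL=\lambda/2$ and $\Lambda(\bv x^0)\ge\lambda$, the last with equality if all offsets are zero. A feasible flow following $\boldsymbol\sigma$ exists if and only if $\max_j\ell_{\boldsymbol\sigma}(j)\le2\lambda$. Hence the BIDM is feasible if and only if $\val(S)\le2\lambda$. If $0\le\val(S)\le2\lambda$, then $\OB=-\lambda+\val(S)/2$.
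\end{lemma}

\begin{proof}
The independent arcs form a cycle. Their slacks at $\bv x^0$ are at least $\lambda/2$, with equality if the offsets vanish, which gives the reserve. Sending a further $\lambda/2$ around the cycle is feasible and saturates the return arc, so $\OL=-\lambda$.

Flow conservation is equivalent to conservation across the cuts $\{0,\dots,j-1\}$, that is, to
\begin{equation}
\label{eqn:cell}
x_j=\beta+x_{\mathrm{ret}}+\frac{o_j}2+\sum_{t:\,j\in J_t^+}\Big(x_{e_t}-\frac12\Big)-\sum_{t:\,j\in J_t^-}\Big(x_{f_t}-\frac12\Big)\qquad\forall j .
\end{equation}
By the choice of $\beta$, the bound $x_j\ge0$ follows from the bounds on the other arcs. If $\bv x$ follows $\boldsymbol\sigma$, then (\ref{eqn:cell}) gives $x_j\ge\beta+x_{\mathrm{ret}}+\ell_{\boldsymbol\sigma}(j)/2$. Equality holds for all $j$ when $x_{e_t}=x_{f_t}=(1+\sigma_t)/2$ for all $t$. So a return flow $x_{\mathrm{ret}}\in[0,\lambda]$ is attainable exactly when $x_{\mathrm{ret}}+\max_j\ell_{\boldsymbol\sigma}(j)/2\le\lambda$. The BIDM solutions are the feasible flows that follow some $\boldsymbol\sigma$, and the remaining claims follow.
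\end{proof}

Define the \textit{substitution} $S_1\circ S_2$ by replacing each cell of $S_1$ with its own copy of $S_2$. Offsets are added, and each interval of $S_1$ becomes the union of the corresponding copies. The result has $N_1N_2$ cells and $p_1+N_1p_2$ pairs.

\begin{observation}
\label{obs:add}
$\val(S_1\circ S_2)=\val(S_1)+\val(S_2)$.
\end{observation}

This holds because the load due to $S_1$ is constant on each copy, while the signs in different copies can be optimized separately.

\subsection{Integrality Gap}

The system with two cells, zero offsets and the single pair $(\{1\},\{2\})$ has value $1$. Let $Y_h$ be the substitution of $h$ copies of it. Then $Y_h$ has $2^h$ cells, $2^h-1$ pairs and value $h$.

\begin{theorem}
\label{thm:lower}
Let $\lambda>0$ be rational.
\begin{enumerate}
\item[(a)] For every $p=2^h-1$ with $h\ge1$ there is an instance with $p$ interdependencies and a flow $\bv x^0$ of reserve $\lambda$ with the following properties. If $\lambda<\frac12\log_2(p+1)$, the BIDM is infeasible. Otherwise
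\[
\OB-\OL=\frac{\log_2(p+1)}{\Lambda(\bv x^0)}\big(\bv c'\bv x^0-\OL\big)=\frac{\log_2(p+1)}{2\Lambda(\bv x^0)}\,|\OL|.
\]
\item[(b)] For arbitrarily large $p$ there is an instance with a flow of reserve $\lambda$ in which every flow in $\cP$ leaves at least $p\,2^{-2\lambda-1}$ interdependencies unresolved.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply Lemma~\ref{lemma:interval} to $G(Y_h,\lambda)$. For (b), take disjoint copies of $G(Y_h,\lambda)$ with $h=\lfloor2\lambda\rfloor+1$. Each copy has fewer than $2^{2\lambda+1}$ interdependencies, and by (a) at least one of them is unresolved.
\end{proof}

\subsection{Computational Complexity}

Theorem~\ref{thm:lower} concerns only the LIDM. We now show that other efficient methods face nearly the same limits. We use the Exponential Time Hypothesis in the form that 3-SAT cannot be decided in time $2^{o(K)}$ on formulas of $K$ clauses \cite{impagliazzo2001}.

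\begin{lemma}
\label{lemma:sat}
From a 3-CNF formula $\phi$ one can construct in polynomial time an interval system $S_\phi$, with linearly many cells and pairs, whose value is $0$ if $\phi$ is satisfiable and $2$ otherwise.
\end{lemma}

\begin{proof}
We may assume that $\phi$ is nonempty, that each clause has exactly three literal occurrences, and that each variable occurs with both signs. Create a cell for each occurrence, a cell for each clause, and one unused cell. Order them so that the occurrences of each literal are consecutive. Clause cells have offset $-1$ and all others have offset $0$.

For each variable $v$ create a pair in which $J^+$ consists of the cells of $\neg v$ and $J^-$ of the cells of $v$. Its sign is $1$ when $v$ is true. For each occurrence create a pair in which $J^+$ is its own cell and $J^-$ is the cell of its clause. Call the occurrence \textit{selected} if this sign is $1$.

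An occurrence cell has load $2$ if its literal is false and it is selected, and load at most $0$ otherwise. A clause cell has load $2$ if none of its occurrences is selected, and load at most $0$ otherwise. The unused cell has load $0$. So the maximum load is always $0$ or $2$, and it can be made $0$ exactly when some assignment gives every clause a true literal.
\end{proof}

\begin{theorem}
\label{thm:hard}
Suppose a BIDM instance is given together with a flow $\bv x^0\in\cP$.
\begin{enumerate}
\item[(a)] For every constant $\gamma<1/2$, deciding feasibility is NP-hard even when $\Lambda(\bv x^0)\ge\gamma\log_2p$.
\item[(b)] Under the Exponential Time Hypothesis, no deterministic polynomial-time algorithm estimates $\OB$, on all inputs with $p\ge4$ and $\Lambda(\bv x^0)\ge\lambda_0$, to within
\[
\frac{\log_2p}{4\,\Lambda(\bv x^0)\log_2\log_2p}\,\big(\bv c'\bv x^0-\OL\big).
\]
The randomized form of the hypothesis excludes bounded-error randomized algorithms as well.
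\end{enumerate}
\end{theorem}

\begin{proof}
Let $K$ be the total number of cells and pairs of $S_\phi$.

For (a), fix a rational $\epsilon>0$ with $2\gamma(1+\epsilon)\le1$ and let $h=\lceil\epsilon^{-1}\log_2K\rceil$. The system $S_\phi\circ Y_h$ has polynomial size and $p\le K2^h$ pairs, so $\log_2p\le(1+\epsilon)h$. By Observation~\ref{obs:add} its value is $h$ if $\phi$ is satisfiable and $h+2$ otherwise. Take $\lambda=h/2\ge\gamma\log_2p$. By Lemma~\ref{lemma:interval} the BIDM is feasible exactly when $\phi$ is satisfiable.

For (b), let $d=\lceil\sqrt K\rceil\ge2$ and let $S$ be the substitution of $d$ copies of $S_\phi$. The total number of cells and pairs is submultiplicative under substitution, so for $S$ it is at most $K^d=2^{o(K)}$. Since $S_\phi$ has at least two cells and two pairs, $p\ge2^d$. Hence $d\le\log_2p\le2d\log_2d$, which gives $\log_2p/\log_2\log_2p\le2d$.

Take $\lambda=\max\{d,\lambda_0\}$. The value of $S$ is $0$ or $2d$, so $\OB=-\lambda$ if $\phi$ is satisfiable and $\OB=-\lambda+d$ otherwise. The permitted error is at most $\frac{2d}{4\lambda}\cdot\frac\lambda2=d/4$. Such an estimate would decide $\phi$ in time $2^{o(K)}$.
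\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

The BIDM changes character when the reserve reaches order $\log p$. Below a small multiple of $\log p$, even feasibility is NP-hard. Above a large multiple, the problem is always feasible and the LIDM satisfies the error bound (\ref{eqn:gap}). Whether this holds for a given network can be checked by one LP. The guarantee needs no assumption on topology or on how parents are matched with children.

These are worst-case results, and they have limits. The constant $C$ is far too large for practical use, although the algorithm can be tried with a smaller $M$ since balance is checked in each iteration. We have run no computational trials, and we do not claim that the test networks of \cite{kaul2022} meet our hypotheses. Theorem~\ref{thm:conductance} has a small constant but no accompanying polynomial-time algorithm, and finding one would be valuable. It also remains to remove the factor $\log\log p$ between Corollary~\ref{cor:gap} and Theorem~\ref{thm:hard}(b). Finally, the two upper bounds suggest asking whether a reserve of order $\log(2+\Lambda/\Gamma)$ always suffices.

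\appendix

\section{Dependencies Among More Than Two Arcs}
\label{app:blocks}

A parent with several children can be modeled by arcs in series \cite{kaul2022}, but the intermediate nodes then have no reserve. In this appendix we treat such dependencies directly. Let $E_1,\dots,E_p$ be disjoint nonempty sets of arcs, called \textit{blocks}, and let all other arcs be independent. Block $t$ has an arbitrary set $\mathcal X_t\subseteq\prod_{e\in E_t}[0,u_e]$ of permitted flow patterns. This covers several parents or children, minimum operating levels, and all-or-nothing arcs. Let $\nu$ now be the smaller of $m$ and the total number of arcs in blocks.

\begin{theorem}
Let $\bv x$ be a rational solution of (\ref{eqn:flow}) whose restriction to each $E_t$ lies in $\conv\mathcal X_t$. Suppose that
\[
\sum_{e\in E_t}\frac{u_e}{\lambda_{\bv x}(e)}\le\frac1\Lambda\quad\text{for every }t,\qquad\text{where }\Lambda=M\big(11\log_2(8\nu)+5\big).
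\]
Then $\bv x$ is a convex combination of solutions of (\ref{eqn:flow}) whose restriction to each $E_t$ lies in $\mathcal X_t$.
\end{theorem}

\begin{proof}
By Carath\'eodory's theorem, write the flow on block $t$ as a convex combination of $k_t\le|E_t|+1$ permitted patterns with positive weights. Let $K=\sum_t(k_t-1)$. Pair up the patterns within each block. This gives $q=\sum_t\lfloor k_t/2\rfloor\ge K/2$ disjoint pairs.

Consider a pair $\bv y_1,\bv y_2$ with weights $\omega_1\le\omega_2$. For $z\in[-1,1]$ we may change these weights to $\omega_1-z\omega_1$ and $\omega_2+z\omega_1$, and $z=1$ eliminates $\bv y_1$. The imbalance created is $z\,\omega_1\A(\bv y_2-\bv y_1)$. By hypothesis $\Lambda\omega_1\A(\bv y_2-\bv y_1)\in W(H(\bv x))$.

As in Cases~1 and~2 of Section~\ref{subsec:algorithm}, there is a balanced vector $\bv z$ whose imbalance can be corrected with congestion $0$ if $q>4m$, and with congestion at most $M/\Lambda$ if $4M\le q\le4m$. Apply this change or its negative with equal probability. More than $q/8\ge K/16$ patterns are eliminated. Pair up the remaining patterns and repeat.

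Once $q\le4m$ we have $K\le8\nu$, and $q$ never increases. Since $(15/16)^{11}<1/2$, at most $11\log_2(8\nu)+1$ iterations use any congestion. When neither case applies, fewer than $4M$ blocks have more than one pattern. In each of them choose a pattern according to the weights. Correct the change on each arc $e$ by a multiple of a fixed unit flow of congestion $1/\lambda_{\bv x}(e)$ between its endpoints. This uses congestion at most $1/\Lambda$ per block. The total congestion is at most $1$ and every step preserves the mean, which proves the theorem.
\end{proof}

\section{An Example of Independent Rounding Failure}
\label{app:rr}

The schemes $\textsc{RR-Child}(\epsilon)$, $\textsc{RR-Parent}(\epsilon)$ and \textsc{RR-Fair} of \cite{kaul2022} decide independently, for each interdependence, whether to saturate the parent or to shut the child. They then test the resulting LP for feasibility. If the LP optimum half-fills every parent and child, all of these schemes use fair coins.

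\begin{proposition}
\label{prop:rr}
For all integers $p,\lambda\ge1$ there is an instance with $p$ interdependencies and a flow of reserve $\lambda$ on which the BIDM is feasible, but an attempt of any of these schemes succeeds with probability at most $2^{-\lfloor p/(100\lambda^2)\rfloor}$.
\end{proposition}

\begin{proof}
Let $S$ have $2p$ cells, zero offsets, $J_t^+=\{t,\dots,p\}$ and $J_t^-=\{p+t,\dots,2p\}$. Consider $G(S,\lambda)$. At an LP optimum $x_{\mathrm{ret}}=\lambda$, so (\ref{eqn:cell}) and the capacities give
\[
\sum_{t\le j}\Big(x_{e_t}-\frac12\Big)\le0\le\sum_{t\le j}\Big(x_{f_t}-\frac12\Big)\qquad\forall j=1,\dots,p .
\]
Since $x_{f_t}\le x_{e_t}$, all of these sums vanish. Every parent and child is therefore half full, and each scheme draws $\boldsymbol\sigma$ uniformly.

By Lemma~\ref{lemma:interval}, an attempt succeeds exactly when $|\sigma_1+\dots+\sigma_j|\le2\lambda$ for all $j$. Alternating signs satisfy this, so the BIDM is feasible. Success requires each of $\lfloor p/(100\lambda^2)\rfloor$ disjoint runs of $100\lambda^2$ consecutive signs to have its sum in $[-4\lambda,4\lambda]$. Such a sum has $4\lambda+1$ possible values in this range, each of probability at most $1/(10\lambda)$. Each run thus passes with probability at most $1/2$, independently of the others.
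\end{proof}

With $\lambda=\lambda_0$, these schemes need $2^{\Omega(p/\log^2p)}$ attempts in expectation as $p$ grows. The algorithm of Corollary~\ref{cor:gap} finds a feasible solution of the same instance in expected polynomial time.

\end{document}
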